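\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\step}[1]{\medskip\noindent{\bf #1.}\quad}
\newcommand{\cH}{\mathcal H}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cA}{\mathcal A}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\Uad}{\mathcal U_{ad}}
\newcommand{\dt}{\partial_t}
\newcommand{\hr}{\widehat\rho}

\begin{document}

\title{Optimal controls lost in the vanishing viscosity limit\\
of the Cahn--Hilliard system with convection\\ and dynamic boundary conditions}
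\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
We consider the optimal control, by the fluid velocity, of the Cahn--Hilliard system with convection and dynamic boundary conditions, for everywhere defined smooth potentials. Gilardi and Sprekels proved that limits of optimal controls of the viscous problems are optimal for the pure (nonviscous) problem. They left open whether every optimal control of the pure problem arises in this way. We show that the answer is no. Suppose that the cost tracks the order parameter in the bulk, that the pointwise bound on the velocity stays away from zero, and that the control space carries its usual sum norm. Then, for every smooth domain, all admissible potentials and every admissible nonconstant initial datum, there is a smooth, possibly large, target for which some optimal control is not such a limit, even weakly and along a subsequence. Under the same assumptions, Barbu's penalization recovers all optimal controls for all targets if and only if the ratio of its weight to the viscosity tends to infinity. Finally, for a ball, a locally quadratic potential and suitable data, we construct any finite number of nearly constant targets that define the same pure problem but have pairwise disjoint sets of vanishing viscosity limits.
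\end{abstract}

\section{Introduction}

In \cite{GS}, Gilardi and Sprekels investigated a control problem for the convective Cahn--Hilliard system
\begin{equation}\label{Ibulk}
\dt\rho+u\cdot\nabla\rho-\Delta\mu=0,\qquad
\tau\dt\rho-\Delta\rho+f'(\rho)=\mu
\qquad\text{in }Q:=\Omega\times(0,T),
\end{equation}
with the dynamic boundary conditions
\begin{equation}\label{Ibdry}
\dt\rho_\Gamma+\partial_\nu\mu-\Delta_\Gamma\mu_\Gamma=0,\qquad
\tau\dt\rho_\Gamma+\partial_\nu\rho-\Delta_\Gamma\rho_\Gamma+f_\Gamma'(\rho_\Gamma)=\mu_\Gamma
\end{equation}
on $\Sigma:=\Gamma\times(0,T)$ and the initial condition $\rho(0)=\rho_0$. Here, $\Gamma$ is the boundary of a container $\Omega\subset\mathbb R^3$, and $\rho_\Gamma$ and $\mu_\Gamma$ are the traces of the order parameter $\rho$ and of the chemical potential $\mu$. The potentials $f$ and $f_\Gamma$ are smooth on the whole real line, the standard example being $\frac14(r^2-1)^2$. The system is called viscous if $\tau>0$ and pure if $\tau=0$. The control is the incompressible velocity $u$, and the problem $(\cP_\tau)$ consists in minimizing a tracking type functional over a bounded convex set of velocities.

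For $\tau>0$, this problem was first treated in \cite{CGScontrol}, on the basis of the well-posedness theory of \cite{CGSstate}. The pure case is reached in \cite{GS} by letting $\tau$ tend to zero. Let $\cK$ be the set of optimal controls of $(\cP_0)$, and let $\cL$ be the set of weak limits of optimal controls of $(\cP_{\tau_n})$ along all sequences $\tau_n\searrow0$. It is proved in \cite{GS} that
\[
\emptyset\ne\cL\subset\cK .
\]
Whether $\cL=\cK$ is raised as a question in \cite[Sect.~4]{GS} and left open. As a substitute, the authors use Barbu's device \cite{Barbu}. They add $\frac12\int_Q|u-\bar u|^2$ to the cost and show that a given $\bar u\in\cK$ is a limit of solutions to these adapted problems.

In the present paper, we show that this substitute cannot be dispensed with. Assume that the bulk tracking term is present, that the pointwise bound on $u$ stays away from zero, and that the control space, which is an intersection of three spaces, is normed by the sum of their norms. Under the hypotheses of \cite{GS}, we prove that
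\begin{center}
\emph{$\cL=\cK$ for every target if and only if $\rho_0$ is constant.}
\end{center}
For constant $\rho_0$, the control has no influence on the state. Thus, the equality fails for every nontrivial state system, whatever the weight of the control cost. In the same setting, we determine how far Barbu's term can be weakened: for nonconstant $\rho_0$, a weight $\gamma(\tau)$ recovers all optimal controls for all targets exactly when $\gamma(\tau)/\tau\to\infty$.

The proof makes two strategies compete for the norm bound on $u$. One of them is a rapid vibration of small amplitude, whose effect on a suitable Fourier mode of $\rho$ is linear. The other is ordinary stirring. It is rewarded through a linear functional of the state which, because of incompressibility, grows at most quadratically with $u$. We tune the target so that both strategies are optimal for $\tau=0$. Viscosity damps the vibration at a rate that can be made arbitrarily large, and so it breaks the tie.

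One may still hope to describe $\cL$ in terms of the pure problem. Our last result rules this out. For a ball, a locally quadratic potential and suitable data, we exhibit targets for which the pure cost functionals agree up to constants while the sets $\cL$ are pairwise disjoint. These targets are uniformly close to a constant, and the example does not depend on the sum convention for the norm.

Let us comment on earlier work. The same approximation question is left open for deep quench limits in \cite{CFGS,CGSquench}. In the recent paper \cite{CRS}, which deals with a hyperbolic relaxation, a positive answer is said not to be expected. To our knowledge, no counterexample has been given for any of these problems. That a perturbation can select among the minimizers of a limit problem is a classical theme of $\Gamma$-convergence \cite{AB}. The difficulty here is to produce several global minimizers and to compare the effect of viscosity on them without knowing them. Nonuniqueness for tracking problems was established by Pighin \cite{Pighin} for semilinear elliptic equations, and we borrow from him the idea of moving the target until two competing minima have the same value. Christof and Hafemeyer \cite{CH} proved nonuniqueness for general non-affine, weak-to-weak continuous control-to-state maps, provided that a desired control may be chosen along with the desired state. Neither work concerns singular limits. In mean-field control, Ciampa and Rossi \cite{CR} gave an example of a different failure, in which viscous optimal controls do not converge to a Lipschitz optimal control of the inviscid problem.

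Section~\ref{STATEMENT} contains the assumptions, the known facts that we use, and our results. Error estimates that are uniform with respect to the control are derived in Section~\ref{ESTIMATES}. The two constructions are carried out in Sections~\ref{LOSS} and~\ref{SELECTION}.

\section{Statement of the problem and results}\label{STATEMENT}

The open set $\Omega\subset\mathbb R^3$ is bounded, connected and smooth, and $T>0$ is fixed. We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$, with the Euclidean modulus in the case of vector fields, and we set
\begin{gather*}
\cH:=L^2(\Omega)\times L^2(\Gamma),\qquad
\cV:=\{(v,v_\Gamma)\in H^1(\Omega)\times H^1(\Gamma):\ v_\Gamma=v_{|\Gamma}\},\\
\cW:=\cV\cap\bigl(H^2(\Omega)\times H^2(\Gamma)\bigr),\qquad \cY:=L^2(0,T;\cW).
\end{gather*}
A pair is denoted by a single letter, which in integrals over $\Omega$ or $Q$ means its first component. The inner product and the norm of $\cH$ are $(\cdot,\cdot)$ and $\|\cdot\|$.

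Let $\cA$ be the self-adjoint operator in $\cH$ given by the form $\int_\Omega\nabla v\cdot\nabla w+\int_\Gamma\nabla_\Gamma v_\Gamma\cdot\nabla_\Gamma w_\Gamma$ on $\cV$. Its domain is $\cW$ (see \cite[Lem.~3.1]{CGSstate}), and its resolvent is compact. We fix an orthonormal basis of eigenvectors $e_j$ with eigenvalues $0=\lambda_1<\lambda_2\le\dots$, and write $v_j:=\langle v,e_j\rangle$. On $\cW$, $\cV$, $\cV^*$ and $\cW^*$ we use the equivalent norms $(\sum_j(1+\lambda_j)^sv_j^2)^{1/2}$ with $s=2,1,-1,-2$, respectively. Further, we put
\begin{gather*}
Z:=\{w\in L^2(\Omega)^3:\ \operatorname{div}w=0\text{ in }\Omega,\ w\cdot\nu=0\text{ on }\Gamma\},\\
F(v):=(f'(v),f_\Gamma'(v_\Gamma)),\qquad
\langle B(w,v),\varphi\rangle:=-\int_\Omega v\,w\cdot\nabla\varphi ,
\end{gather*}
and let $F'(v)$ act by componentwise multiplication with $(f''(v),f_\Gamma''(v_\Gamma))$. Then the state system \eqref{Ibulk}--\eqref{Ibdry} reads
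\begin{equation}\label{state}
\dt\rho+\cA\mu+B(u,\rho)=0,\qquad \mu=\tau\dt\rho+\cA\rho+F(\rho),\qquad\rho(0)=\rho_0 .
\end{equation}

The control space is $\cX:=L^2(0,T;Z)\cap L^\infty(Q)^3\cap H^1(0,T;L^3(\Omega)^3)$. No formula for its norm is given in \cite{GS}. We follow the usual convention for intersections (see, e.g., \cite[Sect.~1]{CS}), that is,
\begin{equation}\label{norm}
\|u\|_{\cX}:=\|u\|_{L^2(Q)}+\|u\|_{L^\infty(Q)}+\|u\|_{H^1(0,T;L^3(\Omega))}.
\end{equation}
The control box and the cost functional are
\begin{align*}
\Uad&:=\{u\in\cX:\ |u|\le\overline U\text{ a.e. in }Q,\ \|u\|_\cX\le R_0\},\\
\mathcal J(\rho,u)&:=\frac{\beta_3}2\int_Q|\rho-\hr_Q|^2+\frac{\beta_4}2\int_\Sigma|\rho_\Gamma-\hr_\Sigma|^2
+\frac{\beta_5}2\int_\Omega|\rho(T)-\hr_\Omega|^2\\
&\qquad+\frac{\beta_6}2\int_\Gamma|\rho_\Gamma(T)-\hr_\Gamma|^2+\frac{\beta_7}2\int_Q|u|^2 .
\end{align*}
Apart from the requirement $\beta_3>0$, the following assumptions are those made for the control problem in \cite{GS}.

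\begin{itemize}
\item[(A1)] The potentials $f=f_1+f_2$ and $f_\Gamma=f_{\Gamma1}+f_{\Gamma2}$ are bounded from below, and the four summands belong to $C^3(\mathbb R)$. The functions $f_1,f_{\Gamma1}$ are convex, nonnegative and vanish at $0$, the derivatives $f_2',f_{\Gamma2}'$ are Lipschitz continuous, and $|f_1'|\le\eta|f_{\Gamma1}'|+C$ for some $\eta,C>0$.
\item[(A2)] $\rho_0\in\cW$, and $\cA\rho_0+F_\varepsilon(\rho_0)$ remains bounded in $\cV$ as $\varepsilon\searrow0$. Here, $F_\varepsilon$ is obtained from $F$ by replacing $f_1'$ and $f_{\Gamma1}'$ with their Yosida regularizations at the levels $\varepsilon$ and $\eta\varepsilon$.
\item[(A3)] $\beta_3>0$, $\beta_4,\dots,\beta_7\ge0$, and the four target functions are square integrable.
\item[(A4)] $\overline U\in L^\infty(Q)$ is nonnegative, and $R_0>0$.
\end{itemize}

Assumption (A2) implies that
\begin{equation}\label{muz}
\mu_0:=\cA\rho_0+F(\rho_0)\in\cV .
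\end{equation}
It holds, for instance, if $f=f_\Gamma$ with the same splitting, $\eta=1$, and $\rho_0\in\mathbb R+C_c^\infty(\Omega)$.

We endow $\Uad$ with the weak topology of $L^2(Q)^3$, in which it is compact and metrizable. Convergence in this topology is the weak-star convergence in $\cX$ used in \cite{GS}. The next statement collects the facts that we take from \cite[Thm.~2.1, (4.4)--(4.10), Thm.~4.1 and the proof of Thm.~2.6]{GS}.

\begin{proposition}\label{known}
Assume {\rm(A1)--(A4)}. For every $\tau\in[0,1)$ and $u\in\Uad$, problem \eqref{state} has a unique solution $(\rho^\tau_u,\mu^\tau_u)$, and
\begin{equation}\label{bound}
\|\rho^\tau_u\|_{W^{1,\infty}(0,T;\cV^*)\cap L^\infty(0,T;\cW)}+\|\mu^\tau_u\|_{L^\infty(0,T;\cV)}\le c ,
\end{equation}
with $c$ independent of $\tau$ and $u$. If $\tau>0$, then $\rho^\tau_u\in H^1(0,T;\cV)$. If $u_n\to u$ weakly in $\Uad$, and either $\tau_n=\tau$ for all $n$ or $\tau_n\searrow\tau=0$, then $\rho^{\tau_n}_{u_n}\to\rho^\tau_u$ in $C^0(\overline Q)$.
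\end{proposition}

Hence, the reduced cost $j_\tau(u):=\mathcal J(\rho^\tau_u,u)$ is weakly lower semicontinuous, and the problem
\[
(\cP_\tau)\qquad\text{minimize $j_\tau$ over $\Uad$}
\]
has a solution. The sets $\cK$ and $\cL$ are defined as in the introduction, and $\emptyset\ne\cL\subset\cK$. From now on, \emph{target} means the function $\hr_Q$. The other three target functions are fixed and arbitrary.

Our main result requires that the control can act on the initial datum.

\begin{itemize}
\item[(A5)] There are an open set $\Omega_0\subset\Omega$, a time $t_1\in(0,T]$ and a constant $U_0>0$ such that $\overline U\ge U_0$ a.e.\ in $\Omega_0\times(0,t_1)$ and $\overline U=0$ a.e.\ in $(\Omega\setminus\Omega_0)\times(0,t_1)$. Moreover, $\nabla\rho_0$ does not vanish identically in $\Omega_0$.
\end{itemize}
The choice $\Omega_0=\Omega$ is allowed, so both distributed and localized stirring are covered.

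\begin{theorem}\label{Loss}
Assume {\rm(A1)--(A5)}. There is a constant $d>0$, depending only on the state system and on $\Uad$, with the following property. For every $M\ge1$ there exist $\tau_0\in(0,1)$ and $z_0,z_1\in C_c^\infty(Q)$ such that each of the segments
\[
\{g+z_0+sz_1:\ 0\le s\le1\},\qquad \|g\|_{L^2(Q)}\le M,
\]
contains a target for which $(\cP_0)$ has two optimal controls $\bar u$ and $u^\flat$ satisfying
\begin{equation}\label{gap}
j_\tau(u)\ge j_\tau(u^\flat)+M\tau
\end{equation}
whenever $0<\tau\le\tau_0$, $u\in\Uad$ and $\|\rho^0_u-\rho^0_{\bar u}\|_{L^2(Q)}\le d$. In particular, $\bar u\in\cK\setminus\cL$.
\end{theorem}

The choice $g=0$ gives a target in $C_c^\infty(Q)$. By \eqref{gap}, the control $\bar u$ is not even a limit of controls that solve $(\cP_\tau)$ up to an error $o(\tau)$ in the cost.

\begin{corollary}\label{Dichotomy}
Assume {\rm(A1)--(A4)} and $\operatorname{ess\,inf}\overline U>0$. Then $\cL=\cK$ for every target in $L^2(Q)$ if and only if $\rho_0$ is constant.
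\end{corollary}

Next, for $\bar u\in\cK$ and $\gamma\ge0$, we consider the adapted problem
\[
(\widetilde\cP_{\tau,\gamma})\qquad\text{minimize }\ j_\tau(u)+\frac\gamma2\,\|u-\bar u\|^2_{L^2(Q)}\ \text{ over }\Uad .
\]
Convergence of its solutions for $\gamma=1$ is shown in \cite[Thm.~4.2]{GS}.

\begin{theorem}\label{Weight}
Assume {\rm(A1)--(A4)}.
\begin{itemize}
\item[\rm(i)] For every target there is a constant $C$ such that, for all $\bar u\in\cK$, $\tau\in(0,1)$ and $\gamma>0$, every solution $u$ to $(\widetilde\cP_{\tau,\gamma})$ satisfies $\|u-\bar u\|_{L^2(Q)}^2\le C\tau/\gamma$.
\item[\rm(ii)] Assume also {\rm(A5)}, and let $K>0$. Then there are a target in $C_c^\infty(Q)$, a control $\bar u\in\cK$ and $\tau_0\in(0,1)$ such that every solution $u$ to $(\widetilde\cP_{\tau,\gamma})$ with $0<\tau\le\tau_0$ and $0\le\gamma\le K\tau$ satisfies $\|\rho^0_u-\rho^0_{\bar u}\|_{L^2(Q)}>d$.
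\end{itemize}
Thus, under {\rm(A5)}, the solutions to $(\widetilde\cP_{\tau,\gamma(\tau)})$ converge to $\bar u$ as $\tau\searrow0$, for every target and every $\bar u\in\cK$, if and only if $\gamma(\tau)/\tau\to\infty$.
\end{theorem}

Our last result shows that the functional $j_0$ does not determine $\cL$. It applies, e.g., to a smooth double-well potential that coincides with a parabola near one of its minima.

\begin{theorem}\label{Selection}
Let $\Omega$ be a ball. Let $f=f_\Gamma$ satisfy {\rm(A1)} with the same splitting, and suppose that $f''$ equals a constant $\kappa>0$ near some $m\in\mathbb R$. Let $\beta_3=1$, $\beta_4=\beta_5=\beta_6=0$ and $R_0>0$. Then, for every $n\ge2$ and $\delta>0$, there exist $\overline U$ as in {\rm(A4)}, a weight $\beta_7>0$, an initial datum $\rho_0\in m+C_c^\infty(\Omega)$ and targets $\hr^{\,1}_Q,\dots,\hr^{\,n}_Q\in m+C_c^\infty(Q)$ such that:
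\begin{itemize}
\item[\rm(i)] $|\rho_0-m|\le\delta$ in $\Omega$, and $|\hr^{\,i}_Q-m|\le\delta$ in $Q$ for every $i$;
\item[\rm(ii)] the $n$ corresponding functionals $j_0$ differ only by additive constants;
\item[\rm(iii)] the $n$ corresponding sets $\cL$ are pairwise disjoint.
\end{itemize}
The same holds if the sum in \eqref{norm} is replaced by any $\ell^p$ combination, $1\le p\le\infty$.
\end{theorem}

\begin{remark}
If $\beta_7>0$, the targets with $\cL\ne\cK$ form a meager set. Indeed, the function $\hr_Q\mapsto\frac{\beta_3}2\|\hr_Q\|_{L^2(Q)}^2-\min j_0$ is convex and Lipschitz continuous on $L^2(Q)$, and $\beta_3\rho^0_u$ is a subgradient of it for each $u\in\cK$. By Mazur's theorem \cite{Phelps}, a continuous convex function on a separable Banach space is G\^ateaux differentiable on a dense $G_\delta$ set. On this set the optimal state is unique. The controls producing a given state form a convex set, so the optimal control is unique as well, and $\cL=\cK$. Therefore, the segments in Theorem~\ref{Loss} cannot be replaced by an open set of exceptional targets.
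\end{remark}

\begin{remark}
The proof of Theorem~\ref{Loss} uses the additive form of \eqref{norm}, and we do not know whether the theorem holds for the maximum of the three norms. It also gives no bound on the size of $z_0$ and $z_1$. Theorem~\ref{Selection} is free from these two restrictions, but it concerns special data.
\end{remark}

We close the section with some tools. Since $\cW$ embeds into $W^{1,6}(\Omega)$ and $C^0(\overline\Omega)$, we have, for $w\in Z$,
\begin{equation}\label{Best}
\begin{split}
\|B(w,v)\|_{\cW^*}&\le c\min\{\|w\|_3\|v\|,\ \|w\|_2\|v\|_\cW\},\\
\|B(w,v)\|&\le c\min\{\|w\|_3\|v\|_\cW,\ \|w\|_\infty\|v\|_\cV\}.
\end{split}
\end{equation}
If the last right-hand side is finite, then $B(w,v)=(w\cdot\nabla v,0)$ and $(B(w,v),v)=0$. By \eqref{bound}, all states take their values in one compact interval, on which $f',f'',f_\Gamma',f_\Gamma''$ are bounded and Lipschitz continuous. Eliminating $\mu$ from \eqref{state} gives
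\begin{equation}\label{single}
(I+\tau\cA)\dt\rho+\cA^2\rho+\cA F(\rho)+B(u,\rho)=0\qquad\text{in }\cW^* .
\end{equation}
The letter $c$ denotes constants, not necessarily the same at each occurrence, that are independent of $\tau\in[0,1)$, of $u\in\Uad$ and of the target.

\section{Error estimates}\label{ESTIMATES}

Throughout this section, (A1)--(A4) are assumed. We begin with a linear estimate.

\begin{lemma}\label{linear}
Let $\tau\in[0,1)$, $T'\in(0,T]$, $y,k\in L^2(0,T';\cH)$ and $g\in L^2(0,T';\cW^*)$. Suppose that, for all $j$, we have $y_j\in H^1(0,T')$, $y_j(0)=0$ and
\[
(1+\tau\lambda_j)y_j'+\lambda_j^2y_j=g_j+k_j .
\]
Suppose also that $\|g\|_{\cW^*}\le\Phi+c_0\|y\|$ and $\|k\|\le\Phi+c_0\|y\|_\cW$ a.e., where $\Phi\in L^2(0,T')$. Then, with a constant that depends only on $c_0$ and $T$,
\[
\|y(t)\|^2+\int_0^t\|y\|_\cW^2\le c\int_0^t\Phi^2\qquad\text{for }0\le t\le T' .
\]
\end{lemma}

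\begin{proof}
We multiply the $j$th equation by $2y_j$. By $(1+\lambda_j)^2\le2+2\lambda_j^2$ and Young's inequality,
\[
\bigl((1+\tau\lambda_j)y_j^2\bigr)'+\tfrac12(1+\lambda_j)^2y_j^2\le2y_j^2+2(1+\lambda_j)^{-2}g_j^2+2|k_jy_j| .
\]
Integration and summation yield
\[
\|y(t)\|^2+\frac12\int_0^t\|y\|_\cW^2\le2\int_0^t\bigl(\|y\|^2+\|g\|^2_{\cW^*}+\|k\|\,\|y\|\bigr)<\infty .
\]
The right-hand side is at most $\frac14\int_0^t\|y\|_\cW^2+c\int_0^t(\|y\|^2+\Phi^2)$, and Gronwall's lemma applies.
\end{proof}

\begin{proposition}\label{error}
Let $\tau\in[0,1)$, $u\in\Uad$ and $\xi:=\rho^\tau_u-\rho^0_u$. Then
\begin{gather}
\|\dt\rho^\tau_u\|_{L^2(0,T;\cV)}+\|\dt\rho^\tau_u\|_{L^4(0,T;\cH)}\le c,\label{E1}\\
\|\xi\|_\cY\le c\,\tau\quad\text{and}\quad\|\xi(t)\|\le c\,\tau\,t^{1/4}\quad\text{for all }t\in[0,T],\label{E2}\\
t\,\|\dt\xi(t)\|\le c\,\tau\quad\text{for a.a. }t\in(0,T).\label{E3}
\end{gather}
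\end{proposition}

The proof consists of four estimates.

\step{First estimate}
Let $\rho:=\rho^\tau_u$, $y:=\dt\rho$ and $b:=B(u,\rho)$. Whenever $\rho\in H^1(0,T;\cH)$, we have $F(\rho)\in H^1(0,T;\cH)$ and $b\in H^1(0,T;\cW^*)$. Then \eqref{single} shows that $y_j\in H^1(0,T)$ and
\begin{equation}\label{diff}
(1+\tau\lambda_j)y_j'+\lambda_j^2y_j+\lambda_j(F'(\rho)y)_j+b_j'=0,\qquad \dt b=B(\dt u,\rho)+B(u,y).
\end{equation}
Let first $\tau>0$, so that this applies. We have $y_1=0$ by conservation of mass. Moreover, $(1+\tau\lambda_j)y_j(0)=-\lambda_j(\mu_0,e_j)-b_j(0)$, so that \eqref{muz} and \eqref{Best} give
\[
\sum_{j\ge2}(\lambda_j^{-1}+\tau)\,y_j(0)^2\le c\bigl(\|\mu_0\|_\cV^2+\|b(0)\|^2\bigr)\le c .
\]
We multiply \eqref{diff} by $y_j/\lambda_j$, integrate in time and sum over $j\ge2$. Since $\|\dt b\|_{\cW^*}\le c(\|\dt u\|_3+\|y\|)$, we obtain
\[
\int_0^T\|y\|_\cV^2\le c+c\int_0^T\|y\|^2 .
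\]
By \eqref{bound}, $\|y\|^2\le\|y\|_\cV\|y\|_{\cV^*}\le c\|y\|_\cV$. This proves \eqref{E1} for $\tau>0$. The case $\tau=0$ follows from Proposition~\ref{known} and weak lower semicontinuity. In particular, \eqref{diff} holds for $\tau=0$ as well, and
\begin{equation}\label{initial}
\|\rho^\tau_u(t)-\rho_0\|\le c\,t^{3/4}.
\end{equation}

\step{Second estimate}
For the rest of the proof, $\rho,\mu,y$ and $b$ refer to the pure problem. By \eqref{single},
\begin{equation}\label{eqxi}
(I+\tau\cA)\dt\xi+\cA^2\xi=g:=-\cA\bigl(F(\rho^\tau_u)-F(\rho)\bigr)-B(u,\xi)-\tau\cA y .
\end{equation}
Here $\|g\|_{\cW^*}\le c\|\xi\|+\tau\|y\|$, and $\int_0^t\|y\|^2\le c\,t^{1/2}$ by \eqref{E1}. Hence, Lemma~\ref{linear} yields \eqref{E2}. By comparison in \eqref{eqxi}, we also have
\begin{equation}\label{compar}
\|(I+\tau\cA)\dt\xi\|_{L^2(0,T;\cW^*)}\le c\,\tau .
\end{equation}

\step{Third estimate}
We claim that the solution to the pure problem satisfies
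\begin{equation}\label{higher}
\|t\,y\|_{L^2(0,T;\cW)}+\|t\,\dt y\|_{L^2(0,T;\cH)}\le c .
\end{equation}
By \eqref{Best} and \eqref{E1}, $b$ is bounded in $H^1(0,T;\cH)$. As $\cA\mu=-y-b$, we have $\mu\in L^2(0,T;\cW)$. Furthermore, $\dt\mu=\cA y+F'(\rho)y$ is bounded in $L^2(0,T;\cW^*)$, and
\[
\dt\mu+\cA^2\mu=-\cA b+F'(\rho)y .
\]
For small $\varepsilon>0$, put $Dv:=(v(\cdot+\varepsilon)-v)/\varepsilon$ and $\zeta:=tD\mu$ on $(0,T-\varepsilon)$. Then
\[
\dt\zeta+\cA^2\zeta=\bigl[D\mu-t\cA Db+t\,(DF'(\rho))\,y\bigr]+F'(\rho(\cdot+\varepsilon))\,tDy,
\qquad tDy=-\cA\zeta-tDb .
\]
The embedding of $\cW$ into $C^0(\overline\Omega)$ gives $\|(DF'(\rho))y\|_{\cW^*}\le c\|D\rho\|\,\|y\|$. By the $L^4$ bound in \eqref{E1}, the bracket is therefore bounded in $L^2(0,T-\varepsilon;\cW^*)$. The norm in $\cH$ of the remaining term is at most $c\|\zeta\|_\cW+c\|Db\|$. Lemma~\ref{linear} shows that $\zeta$ is bounded in $L^2(0,T-\varepsilon;\cW)$, uniformly in $\varepsilon$. Hence, both $tDy$ and $t\cA D\rho=\zeta-tDF(\rho)$ are bounded in $L^2(0,T-\varepsilon;\cH)$. Letting $\varepsilon\searrow0$, we obtain \eqref{higher}.

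\step{Fourth estimate}
Let $Y:=t\,\dt\xi\in L^2(0,T;\cH)$. By the first step, its coefficients belong to $H^1(0,T)$ and vanish at $0$. Differentiating \eqref{eqxi}, we find that, coefficient by coefficient,
\[
(I+\tau\cA)\dt Y+\cA^2Y=t\,\dt g+(I+\tau\cA)\dt\xi,
\]
where
\[
t\,\dt g=-\cA\bigl[F'(\rho^\tau_u)Y+\bigl(F'(\rho^\tau_u)-F'(\rho)\bigr)ty\bigr]-tB(\dt u,\xi)-B(u,Y)-\tau\cA(t\,\dt y).
\]
Since $\|\xi(t)\|\le c\tau$, we have
\[
\|t\,\dt g\|_{\cW^*}\le c\|Y\|+c\,\tau\bigl(\|ty\|_\cW+\|\dt u\|_3+\|t\,\dt y\|\bigr).
\]
Now \eqref{E3} follows from \eqref{compar}, \eqref{higher} and Lemma~\ref{linear}. \qed

\step{Consequence}
By \eqref{bound} and \eqref{E2},
\begin{equation}\label{costerror}
\sup_{u\in\Uad}|j_\tau(u)-j_0(u)|\le c\,\bigl(1+\|\hr_Q\|_{L^2(Q)}\bigr)\,\tau .
\end{equation}

\section{Loss of optimal controls}\label{LOSS}

Here we prove Theorem~\ref{Loss}, Corollary~\ref{Dichotomy} and Theorem~\ref{Weight}. Until the end of the proof of Theorem~\ref{Loss}, we assume (A1)--(A5). Let $\rho_*$ be the pure state for $u=0$, and put
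\[
r(u):=\|u\|_{L^2(Q)}/R_0,\qquad
Z_0:=\{w\in Z\cap L^\infty(\Omega)^3:\ w=0\text{ a.e. in }\Omega\setminus\Omega_0\}.
\]
We first observe that
\begin{equation}\label{infinite}
\text{the space }\{B(w,\rho_0):\ w\in Z_0\}\text{ has infinite dimension.}
\end{equation}
Indeed, by (A5) one can find arbitrarily many disjoint balls in $\Omega_0$ in none of which $\nabla\rho_0$ vanishes identically. Each of them supports a smooth solenoidal field that equals a prescribed constant vector on a prescribed smaller concentric ball, namely the curl of a truncated linear field. This gives arbitrarily many nonzero functions $w\cdot\nabla\rho_0$ with disjoint supports.

The target will be built from two linear functionals of the state. The first one rewards stirring, but only at the second order.

\begin{lemma}\label{slow}
There exist $N\in\cY^*$ and $C_N\ge1$ such that the functions $N_\tau(u):=\langle N,\rho^\tau_u-\rho_*\rangle$ satisfy
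\[
0\le N_0(u)\le C_N\,r(u)^2\quad\text{for all }u\in\Uad,\qquad\max_{\Uad}N_0=1 .
\]
\end{lemma}

\begin{proof}
Let $h:=\rho^0_u-\rho_*$ and $G:=F(\rho^0_u)-F(\rho_*)$. Then $h(0)=0$ and
\begin{equation}\label{eqh}
\dt h+\cA(\cA h+G)=-B(u,\rho^0_u).
\end{equation}
By \eqref{Best} and Lemma~\ref{linear},
\begin{equation}\label{lip}
\|h\|_\cY\le c\,r(u).
\end{equation}
Let $\theta(t):=(T-t)e^{-kt}$, with $k>0$ to be chosen, and define $N\in\cY^*$ by
\[
\langle N,v\rangle:=\int_0^T\Bigl[\bigl(v,\dt(\theta\rho_*)\bigr)-\theta\,\bigl(\cA v+F'(\rho_*)v,\cA\rho_*\bigr)\Bigr]dt .
\]
We test \eqref{eqh} by $\theta\rho^0_u=\theta\rho_*+\theta h$. The convective term vanishes. Integrating by parts in time, and using $h(0)=0$ and $\theta(T)=0$, we obtain
\[
\langle N,h\rangle=\int_0^T\Bigl[-\frac{\theta'}2\|h\|^2+\theta\|\cA h\|^2+\theta\,(G,\cA h)+\theta\,\bigl(G-F'(\rho_*)h,\cA\rho_*\bigr)\Bigr]dt .
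\]
Pointwise, $|G|\le c|h|$ and $|G-F'(\rho_*)h|\le c|h|^2$. Since $\cA\rho_*\in L^\infty(0,T;\cH)$, the sum of the moduli of the last two terms in the bracket is at most
\[
c\,\theta\|h\|\,\|h\|_\cW\le\theta\|\cA h\|^2+c_1\theta\|h\|^2,
\]
with $c_1$ independent of $k$. As $-\theta'\ge k\theta$, the choice $k=2c_1+2$ gives
\[
\int_0^T\theta\|h\|^2\le N_0(u)\le c\|h\|_\cY^2\le c\,r(u)^2 .
\]
By \eqref{infinite}, there is $w\in Z_0$ with $B(w,\rho_0)\ne0$. Let $u=\chi(t)w$, where $\chi$ is smooth, vanishes for $t\ge t_1/2$, satisfies $\chi(0)\ne0$, and is so small that $u\in\Uad$. The right-hand side of \eqref{eqh} is continuous with values in $\cW^*$ and nonzero at $t=0$. Hence $h\ne0$, and $N_0(u)>0$. Finally, $N_0$ is weakly continuous by Proposition~\ref{known}. It thus attains a positive maximum, by which we divide $N$.
\end{proof}

The second functional rewards a short vibration. It measures the part of the bound $R_0$ that is left for this purpose, and viscosity damps it at a large rate.

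\begin{lemma}\label{fast}
For every $\delta\in(0,1)$ and $L>0$, there exist $\lambda\ge L$ and $W\in\cY^*$ such that the functions $W_\tau(u):=\langle W,\rho^\tau_u\rangle$ satisfy, for all $u\in\Uad$ and $\tau\in[0,1)$,
\begin{gather}
|W_0(u)|\le1-r(u)+\delta,\qquad\max_{\Uad}W_0\ge1-\delta,\label{W1}\\
|(1+\tau\lambda)W_\tau(u)-W_0(u)|\le\tau .\label{W2}
\end{gather}
\end{lemma}

\begin{proof}
The numbers
\[
\omega_j:=\sup\Bigl\{\int_\Omega\rho_0\,w\cdot\nabla e_j:\ w\in Z_0,\ \|w\|_3\le R_0\Bigr\}
\]
are finite, and infinitely many of them are positive by \eqref{infinite}. We fix $j$ with $\omega_j>0$ and $\lambda:=\lambda_j\ge L$, and set $\varphi:=e_j/\omega_j$. We also fix $\psi\in C_c^\infty(0,1)$ with $\int\psi=0$ and $\int\psi^2=1$. For $0<t_0<t_1/2$ and $n\ge1/t_0$, let
\[
\psi_n(t):=\sqrt n\,\psi(n(t-t_0)),\qquad\langle W,v\rangle:=\int_0^T\psi_n''\,(v,\varphi)\,dt .
\]
The function $\psi_n$ is supported in $(t_0,t_0+1/n)\subset(t_0,2t_0)$. Its norms in $L^2$, $L^{4/3}$ and $L^1$ are at most $1$, $n^{-1/4}$ and $n^{-1/2}$, respectively. Writing $\rho=\rho^\tau_u$, we infer from \eqref{diff} that
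\begin{equation}\label{Wformula}
\begin{split}
(1+\tau\lambda)W_\tau(u)=\int_0^T\psi_n\Bigl[&\int_\Omega\rho\,\dt u\cdot\nabla\varphi+\int_\Omega\dt\rho\;u\cdot\nabla\varphi\\
&-\lambda^2(\dt\rho,\varphi)-\lambda\bigl(F'(\rho)\dt\rho,\varphi\bigr)\Bigr]dt .
\end{split}
\end{equation}
In what follows, $c_\varphi$ may depend on $\varphi$ and $\lambda$, but not on $t_0$, $n$, $u$ or $\tau$. Put
\[
w_u:=\int_0^T\psi_n\,\dt u\,dt=-\int_0^T\psi_n'\,u\,dt .
\]
From \eqref{Wformula} with $\tau=0$, \eqref{initial} and the $L^4$ bound in \eqref{E1}, we obtain
\begin{equation}\label{Wa}
\Bigl|W_0(u)-\int_\Omega\rho_0\,w_u\cdot\nabla\varphi\Bigr|\le c_\varphi\bigl(t_0^{3/4}+n^{-1/4}\bigr).
\end{equation}
Next, we subtract from \eqref{Wformula} the same identity for $\tau=0$. With $\xi=\rho^\tau_u-\rho^0_u$, Proposition~\ref{error} yields
\begin{equation}\label{Wb}
\begin{split}
|(1+\tau\lambda)W_\tau(u)-W_0(u)|
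&\le c_\varphi\int_0^T|\psi_n|\Bigl[\|\xi\|\bigl(\|\dt u\|_3+\|\dt\rho^0_u\|\bigr)+\|\dt\xi\|\Bigr]dt\\
&\le c_\varphi\,\tau\bigl(t_0^{1/4}+t_0^{-1}n^{-1/2}\bigr).
\end{split}
\end{equation}
We fix $t_0$ so small that, for all large $n$, the right-hand sides of \eqref{Wa} and \eqref{Wb} are at most $\delta/2$ and $\tau$, respectively. This gives \eqref{W2}.

The second formula for $w_u$ and (A5) show that $w_u\in Z_0$. The first one and \eqref{norm} show that
\[
\|w_u\|_3\le\|\dt u\|_{L^2(0,T;L^3(\Omega))}\le R_0\,(1-r(u)).
\]
Hence $|\int_\Omega\rho_0\,w_u\cdot\nabla\varphi|\le1-r(u)$, and the first inequality in \eqref{W1} follows from \eqref{Wa}.

For the second one, we choose $w\in Z_0$, independent of $n$, with $\|w\|_3<R_0$ and $\int_\Omega\rho_0\,w\cdot\nabla\varphi\ge1-\delta/2$. The control $u_n(t):=\bigl(\int_0^t\psi_n\bigr)w$ vanishes for $t\notin(t_0,2t_0)$, and
\[
|u_n|\le n^{-1/2}|w|,\qquad\|u_n\|_\cX\le\|w\|_3+c\,n^{-1/2}\|w\|_\infty,\qquad w_{u_n}=w .
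\]
For large $n$, it therefore belongs to $\Uad$ and satisfies $W_0(u_n)\ge1-\delta$.
\end{proof}

We now prove Theorem~\ref{Loss}.

\step{Choice of the constants}
Let $a:=1/(6C_N)$. By Lemma~\ref{slow},
\begin{equation}\label{small}
N_0(u)\le r(u)/6\qquad\text{if }r(u)\le a .
\end{equation}
The set $\{u\in\Uad:\ N_0(u)\ge a/6\}$ is weakly compact, and $\rho^0_u\ne\rho_*$ on it. By Proposition~\ref{known}, there is $d>0$ such that
\begin{equation}\label{defd}
N_0(u)\le a/6\qquad\text{if }\|\rho^0_u-\rho_*\|_{L^2(Q)}\le2d .
\end{equation}
Using \eqref{lip}, we fix $\delta\in(0,a/32]$ such that
\begin{equation}\label{defdelta}
\|\rho^0_u-\rho_*\|_{L^2(Q)}\le d\qquad\text{if }r(u)\le8\delta .
\end{equation}
By \eqref{E2}, there is a constant $C_1$ such that $3|N_\tau-N_0|+2\tau\le C_1\tau$ on $\Uad$. None of these constants depends on $M$. Given $M\ge1$, we take $\lambda$ and $W$ from Lemma~\ref{fast} with
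\[
L:=8(M+2C_1)/a,
\]
and we set $\tau_0:=1/\lambda<1$.

\step{Construction of the targets}
We regard $z\in C_c^\infty(Q)$ as the functional $v\mapsto\int_Qzv$ on $\cY$. These functionals are dense in $\cY^*$, since $\cY$ is a Hilbert space and they separate its points. For $z_W,z_N\in C_c^\infty(Q)$, $A\ge1$ and $\|g\|_{L^2(Q)}\le M$, consider the targets
\[
\hr_Q=g+\frac A{\beta_3}\,(z_W+sz_N),\qquad 0\le s\le3 .
\]
They form the segment in the statement, with $z_0:=Az_W/\beta_3$ and $z_1:=3Az_N/\beta_3$. Let $j^g_\tau$ be the reduced cost for the target $g$. Expanding the square, we see that the reduced cost for $\hr_Q$ is
\begin{equation}\label{gain}
j_\tau(u)=\text{const}-A\,G^s_\tau(u),\qquad G^s_\tau:=W_\tau+sN_\tau+E^s_\tau ,
\end{equation}
where the constant depends neither on $u$ nor on $\tau$, and
\[
E^s_\tau(u):=\bigl\langle z_W-W+s(z_N-N),\rho^\tau_u\bigr\rangle-j^g_\tau(u)/A .
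\]
By \eqref{bound}, \eqref{E2} and \eqref{costerror}, we can fix $z_W$ and $z_N$ so close to $W$ and $N$, and $A$ so large, that
\begin{equation}\label{Esmall}
|E^s_0(u)|\le\delta\quad\text{and}\quad|E^s_\tau(u)-E^s_0(u)|\le\tau
\end{equation}
for all $u$, $\tau$, $s$ and $g$ under consideration. From now on, $g$ is fixed.

\step{Two types of optimal controls}
The optimal controls of $(\cP_0)$ are the maximizers of $G^s_0$. Let $u$ be one of them. By \eqref{W1}, \eqref{Esmall} and $N_0\ge0$,
\[
1-2\delta\le G^s_0(u)\le1-r(u)+sN_0(u)+2\delta ,
\]
so that $r(u)\le sN_0(u)+4\delta$. If $r(u)\le a$, then \eqref{small} gives $r(u)\le r(u)/2+4\delta$. Since $\delta\le a/32$, exactly one of the following alternatives holds:
\begin{align*}
&\text{type I:}&&r(u)\le8\delta,&&\text{and then}\quad N_0(u)\le4\delta/3\le a/24;\\
&\text{type II:}&&sN_0(u)>a-4\delta,&&\text{and then}\quad N_0(u)>7a/24 .
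\end{align*}
Thus, a maximizer is of type I if and only if $N_0(u)\le a/6$, and it is of type II if and only if $N_0(u)\ge a/6$.

Let $S_{\rm I}$ and $S_{\rm II}$ be the sets of those $s\in[0,3]$ for which a maximizer of the respective type exists. They cover $[0,3]$, and clearly $0\in S_{\rm I}$. For $s=3$, a control with $N_0=1$ has $G^3_0\ge2-2\delta$, whereas a maximizer of type I would have $G^3_0\le1+6\delta$. Hence $3\in S_{\rm II}$.

Both sets are closed. Indeed, let $s_n\to s$, and let $u_n$ be corresponding maximizers of one fixed type. We may assume that $u_n\to u$ weakly. The function $G^s_0$ is weakly upper semicontinuous, and $G^{s_n}_0\to G^s_0$ uniformly on $\Uad$, so $u$ maximizes $G^s_0$. It has the same type as the $u_n$, because $N_0$ is weakly continuous.

As $[0,3]$ is connected, there is some $s\in S_{\rm I}\cap S_{\rm II}$. We fix it, together with maximizers $\bar u$ of type I and $u^\flat$ of type II.

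\step{Conclusion}
Let $0<\tau\le\tau_0$ and $\vartheta:=\tau\lambda/(1+\tau\lambda)$, so that $\tau\lambda/2\le\vartheta<1$. By \eqref{W2}, we have $|W_\tau-(1-\vartheta)W_0|\le\tau$. Together with \eqref{Esmall} and the choice of $C_1$, this gives
\[
\bigl|G^s_\tau-(1-\vartheta)G^s_0-\vartheta\,(sN_0+E^s_0)\bigr|\le C_1\tau\qquad\text{on }\Uad .
\]
Let $u\in\Uad$ satisfy $\|\rho^0_u-\rho^0_{\bar u}\|_{L^2(Q)}\le d$. By \eqref{defdelta} and \eqref{defd}, $N_0(u)\le a/6$. Therefore,
\[
sN_0(u)+E^s_0(u)\le\frac a2+\delta,\qquad sN_0(u^\flat)+E^s_0(u^\flat)\ge a-5\delta .
\]
Since $G^s_0(u^\flat)\ge G^s_0(u)$, we conclude that
\[
G^s_\tau(u^\flat)-G^s_\tau(u)\ge\vartheta\Bigl(\frac a2-6\delta\Bigr)-2C_1\tau\ge\Bigl(\frac{\lambda a}8-2C_1\Bigr)\tau\ge M\tau .
\]
In view of \eqref{gain} and $A\ge1$, this proves \eqref{gap}. The controls $u$ just considered form a weak neighborhood of $\bar u$ in $\Uad$, and it contains no solution to $(\cP_\tau)$ for $0<\tau\le\tau_0$. Hence $\bar u\notin\cL$. \qed

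\begin{proof}[Proof of Corollary~\ref{Dichotomy}]
If $\rho_0$ is not constant, then (A5) holds with $\Omega_0=\Omega$, and Theorem~\ref{Loss} applies. If $\rho_0$ equals a constant $m$, then \eqref{muz} forces $f'(m)=f_\Gamma'(m)$. Hence $\rho^\tau_u\equiv m$ for all $u$ and $\tau$. It follows that $j_\tau=j_0$, and so $\cL=\cK$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Weight}]
Let $u$ solve $(\widetilde\cP_{\tau,\gamma})$, and write the right-hand side of \eqref{costerror} as $C'\tau$. Then
\[
j_\tau(u)+\frac\gamma2\|u-\bar u\|^2_{L^2(Q)}\le j_\tau(\bar u)\le j_0(\bar u)+C'\tau\le j_0(u)+C'\tau\le j_\tau(u)+2C'\tau ,
\]
which proves (i). For (ii), we apply Theorem~\ref{Loss} with $g=0$ and $M:=2KR_0^2+1$. If $\gamma\le K\tau$, comparison with $u^\flat$ gives
\[
j_\tau(u)\le j_\tau(u^\flat)+\frac{K\tau}2\,(2R_0)^2<j_\tau(u^\flat)+M\tau .
\]
By \eqref{gap}, we must have $\|\rho^0_u-\rho^0_{\bar u}\|_{L^2(Q)}>d$ if $\tau\le\tau_0$. Finally, if $\gamma(\tau)/\tau$ does not tend to infinity, then $\gamma(\tau_n)\le K\tau_n$ for some $K$ and some sequence $\tau_n\searrow0$. Part (ii) then excludes even weak convergence to $\bar u$.
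\end{proof}

\section{Dependence of the selection on the target}\label{SELECTION}

It remains to prove Theorem~\ref{Selection}. We first produce a radial target whose optimal states are not radial. We then perturb it, in a way that does not affect the pure problem, during a time interval in which the fluid is at rest.

We place the center of $\Omega$ at the origin. A rotation $O$ acts on functions by $v\mapsto v(O^{-1}\cdot)$ and on vector fields by $u\mapsto Ou(O^{-1}\cdot)$. Of the norm of $\cX$ we only use that it is equivalent to \eqref{norm}, weakly lower semicontinuous and invariant under rotations. This covers the last assertion of the theorem.

\step{Reduction to a linear system}
Fix a nonzero radial function $\sigma_0\in C_c^\infty(\Omega)$. Let $\sigma^\tau_u$ be the state for the initial datum $\sigma_0$ and the bulk and surface potential $\kappa r^2/2$. Assumptions (A1) and (A2) hold for these data. We shall take $\overline U\le1$, so that the constants in Propositions~\ref{known} and~\ref{error} can be chosen independently of $\overline U$.

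By \eqref{bound} and uniqueness, for all small $\alpha>0$ the state for the potential $f$ and the datum $\rho_0=m+\alpha\sigma_0$ is $m+\alpha\sigma^\tau_u$. If $\beta_7=\alpha^2$ and $\hr_Q=m+\alpha z$, the reduced cost is $\alpha^2J^z_\tau$, where
\[
J^z_\tau(u):=\frac12\int_Q|\sigma^\tau_u-z|^2+\frac12\int_Q|u|^2 .
\]
It thus suffices to obtain (ii) and (iii) for the functionals $J^z_\tau$, with $n$ functions $z\in C_c^\infty(Q)$. Property (i) then follows by choosing $\alpha$ small.

For $p\in C_c^\infty(Q)$, let $z_p:=-\dt p+\Delta^2p-\kappa\Delta p$. Testing \eqref{single} by $(p,0)$, we find
\begin{equation}\label{dual}
\int_Q\sigma^\tau_u\,z_p=\int_Q\sigma^\tau_u\,u\cdot\nabla p-\tau\int_Q\sigma^\tau_u\,\dt\Delta p .
\end{equation}
We put $t_1:=T/3$ and $t_2:=2T/3$. With $U_1\in(0,1]$ to be chosen, we define
\[
\overline U:=1\ \text{ for }t<t_1,\qquad\overline U:=0\ \text{ for }t_1<t<t_2,\qquad\overline U:=U_1\ \text{ for }t>t_2 .
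\]
Further, let $\Lambda_j:=\lambda_j(\lambda_j+\kappa)$, and let $S(t)v:=\sum_je^{-\Lambda_j(t-t_1)}v_je_j$, $t\ge t_1$, be the pure evolution without convection. We abbreviate $X(u):=\sigma^0_u(t_1)$. The map $X:\Uad\to\cH$ is bounded and continuous for the weak topology of $\Uad$. We have $\sigma^0_u(t)=S(t)X(u)$ on $[t_1,t_2]$, and Lemma~\ref{linear} gives
\begin{equation}\label{free}
\|\sigma^0_u(t)-S(t)X(u)\|\le c\,U_1\qquad\text{for }t_1\le t\le T .
\end{equation}

\step{Breaking of the symmetry}
If $v$ and $\varphi$ are radial elements of $\cW$, then $v\nabla\varphi$ is a gradient, so that
\begin{equation}\label{radial}
\int_\Omega v\,w\cdot\nabla\varphi=0\qquad\text{for every }w\in Z .
\end{equation}
Since $\cA$ commutes with rotations, we may assume that each $e_j$ is either radial or orthogonal to all radial elements of $\cH$. As in the proof of \eqref{infinite}, there is a solenoidal field $w\in C_c^\infty(\Omega)^3$ with $B(w,\sigma_0)\ne0$. Thus $\int_\Omega\sigma_0\,w\cdot\nabla e_j\ne0$ for some $j$, and by \eqref{radial} this $e_j$ is of the second kind.

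Let $u^1:=\chi(t)w$, where $\chi\in C_c^\infty(0,t_1)$ is nonnegative, nonzero, and so small that $|u^1|\le1$ and $\|u^1\|_\cX\le R_0/2$. As $(\sigma_0,e_j)=0$, we have
\[
(X(u^1),e_j)=\int_0^{t_1}e^{-\Lambda_j(t_1-t)}\,\chi(t)\int_\Omega\sigma^0_{u^1}(t)\,w\cdot\nabla e_j\;dt .
\]
By \eqref{initial}, this is nonzero if the support of $\chi$ is close enough to $0$. With such a choice, $S(t)X(u^1)$ is not radial for any $t\ge t_1$.

Fix $t_3\in(t_2,T)$ and put $v:=S(t_3)X(u^1)$. Since $v$ is not radial, $\operatorname{curl}(v\,x)=\nabla v\times x$ does not vanish identically. Hence, there is a solenoidal field $\widetilde w\in C_c^\infty(\Omega)^3$ with $|\widetilde w|\le1$ and $\int_\Omega v\,\widetilde w\cdot x>0$. Let $P\in C_c^\infty(\Omega)$ be radial and equal to $|x|^2/2$ near the support of $\widetilde w$. Let $\widetilde\chi\in C_c^\infty(t_2,T)$ be nonzero, with $0\le\widetilde\chi\le1$, and supported so close to $t_3$ that
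\[
c_*:=\int_{t_2}^T\widetilde\chi(t)^2\int_\Omega\bigl(S(t)X(u^1)\bigr)\,\widetilde w\cdot x\;dt>0 .
\]
We set $p:=\widetilde\chi P$. None of these objects depends on $U_1$. By \eqref{dual} and \eqref{free},
\[
\Bigl|\int_Q\sigma^0_u\,z_p-\int_{t_2}^T\!\!\int_\Omega\bigl(S(t)X(u)\bigr)\,u\cdot\nabla p\Bigr|\le C_2U_1^2\qquad\text{for all }u\in\Uad,
\]
with $C_2$ independent of $U_1$. If $X(u)$ is radial, then \eqref{radial} gives $\int_Q\sigma^0_uz_p\le C_2U_1^2$. On the other hand, the control $u=u^1+U_1\widetilde\chi\widetilde w$ is admissible for small $U_1$ and satisfies $\int_Q\sigma^0_uz_p\ge c_*U_1-C_2U_1^2$. We fix such a $U_1$ with $2C_2U_1<c_*$.

Now let $z:=Az_p$. Up to a constant, $J^z_0(u)$ is the sum of $-A\int_Q\sigma^0_uz_p$ and a bounded function of $u$ that does not depend on $A$. We can therefore fix $A$ so large that
\[
X(u)\text{ is not radial for any minimizer $u$ of }J^z_0 .
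\]
Let $\cK$ be the set of these minimizers. It is weakly compact.

\step{Perturbations that leave the pure problem unchanged}
Let $q\in C_c^\infty(\Omega\times(t_1,t_2))$. All admissible controls vanish on the support of $q$. By \eqref{dual}, we thus have, for $A'>0$,
\begin{equation}\label{invisible}
J_\tau^{z+A'z_q}(u)=J^z_\tau(u)+\tau A'\int_Q\sigma^\tau_u\,\dt\Delta q+\text{const},
\end{equation}
where the constant depends neither on $u$ nor on $\tau$. In particular, for $\tau=0$ all of these functionals differ only by constants. Define $g_q\in\cH$ by
\[
(v,g_q):=-\int_{t_1}^{t_2}\!\!\int_\Omega\bigl(S(t)v\bigr)\,\dt\Delta q\qquad\text{for }v\in\cH .
\]
The elements $g_q$ form a subspace of $\cH_0:=\{v\in\cH:\ v_1=0\}$, and we claim that it is dense in $\cH_0$. Let $v\in\cH_0$ be orthogonal to it. Then $\Delta\dt(S(t)v)=0$ in $\Omega\times(t_1,t_2)$, that is, the first component of $\cA\dt S(t)v$ vanishes. For $t>t_1$, this element belongs to $\cV$, so its second component is the trace of the first and vanishes too. Hence $\lambda_j\Lambda_jv_j=0$ for all $j$, and $v=0$.

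\step{Conclusion}
Let $\bar u$ maximize $\|X(u)\|$ over $\cK$, and put $\bar v:=X(\bar u)$. Then
\begin{equation}\label{exposed}
(\bar v-X(u),\bar v)\ge\tfrac12\|\bar v-X(u)\|^2\qquad\text{for all }u\in\cK .
\end{equation}
The orbit of $\bar v$ under $SO(3)$ is connected and is not a single point, so it is infinite. We choose rotations $O_1,\dots,O_n$ and $d'>0$ such that the elements $O_i\bar v$ have mutual distances at least $2d'$.

By conservation of mass, $\bar v-X(u)\in\cH_0$. In view of \eqref{exposed} and of the density just proved, we can choose $q$ with $g_q$ so close to the projection of $\bar v$ onto $\cH_0$ that
\begin{equation}\label{choiceq}
(\bar v-X(u),g_q)\ge(d')^2/4\qquad\text{if }u\in\cK\text{ and }\|X(u)-\bar v\|\ge d' .
\end{equation}
By \eqref{costerror}, \eqref{E2} and \eqref{invisible}, there are constants $C_3,C_4$, independent of $A'$, $\tau$ and $u$, such that
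\[
\bigl|J_\tau^{z+A'z_q}(u)-\text{const}-J^z_0(u)+\tau A'(X(u),g_q)\bigr|\le C_3\tau+C_4A'\tau^2 .
\]
Let $u_\tau$ minimize $J_\tau^{z+A'z_q}$. We compare it with $\bar u$ and use $J^z_0(u_\tau)\ge J^z_0(\bar u)$. After division by $\tau A'$, we obtain
\[
(\bar v-X(u_\tau),g_q)\le2C_3/A'+2C_4\tau .
\]
We fix $A'>8C_3/(d')^2$. Every weak limit $u$ of such minimizers along a sequence $\tau\searrow0$ belongs to $\cK$ and satisfies $(\bar v-X(u),g_q)<(d')^2/4$. By \eqref{choiceq}, it follows that $\|X(u)-\bar v\|<d'$.

Finally, consider the $n$ targets $O_i(z+A'z_q)=z+A'z_{O_iq}$. They satisfy (ii) by \eqref{invisible}. By rotational invariance, $X$ maps the set $\cL$ of the $i$th target into the open ball of $\cH$ with center $O_i\bar v$ and radius $d'$. These balls are pairwise disjoint, which proves (iii). \qed

\end{document}
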